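# Slicing Can Make Inner Product Gromov–Wasserstein Alignment Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sliced inner product Gromov–Wasserstein (IGW) distance of Gong, Rioux, and Goldfeld replaces a search over couplings by sorting and a minimization over the Stiefel manifold. For this minimization, only convergence to critical points is known. We show that it is intractable even on instances whose unsliced IGW problem has an explicit solution. For measures on $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$, the sliced distance is given by an eigenvalue when $d_x=1$. It is NP-hard when one marginal is a fixed two-point measure in the plane. For $2\le d_x\le d_y$, the objective can have $2^{\Omega(d_xd_y)}$ spurious local minima. Under the randomized exponential time hypothesis, inverse-polynomial accuracy requires time $2^{\Omega(d_xd_y)}$, which exhaustive search matches up to a logarithm in the exponent. Finally, we give an approximation-preserving reduction from the nearest codeword problem that applies to the distance and to its Monte Carlo estimator with any number of slices.

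## 1. Introduction

Gromov–Wasserstein (GW) distances compare distributions on different spaces by searching for a coupling that preserves pairwise relations [15]. This search is a nonconvex quadratic program, and its cost limits the use of these distances. Slicing seeks to avoid it by comparing one-dimensional projections instead.

Gong, Rioux, and Goldfeld [7] carried out this program for the inner product cost. They solve each univariate problem by sorting, average over directions, and restore rotational invariance by minimizing over the Stiefel manifold. For the last step they give a subgradient method whose cluster points are critical [7, Theorem 4.11], and they ask for more efficient algorithms. Since the search over couplings has been removed, one might hope for an efficient global method, at least when the original alignment problem is easy. We show that, under standard complexity assumptions, there is none.

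### 1.1. Contributions

For measures $\mu$ on $\mathbb R^{d_x}$ and $\nu$ on $\mathbb R^{d_y}$ with finite second moments and $d_x\le d_y$, let
$$
\mathsf{IGW}(\mu,\nu)^2=\min_{\pi\in\Pi(\mu,\nu)}\iint|\langle x,x'\rangle-\langle y,y'\rangle|^2\,d\pi\otimes\pi,
$$
where $\Pi(\mu,\nu)$ is the set of couplings. The sliced distance of [7] is
$$
\underline{\mathsf{IGW}}(\mu,\nu)^2=\min_{\Delta\in\mathrm{St}(d_x,d_y)}F(\Delta),\qquad F(\Delta)=\int g_\Delta\,d\sigma,\qquad g_\Delta(\theta)=\mathsf{IGW}\big((\theta^\intercal\Delta)_\sharp\mu,(\theta^\intercal)_\sharp\nu\big)^2 .
$$
Here $\sigma$ is uniform on $\mathbb S^{d_y-1}$, and $\mathrm{St}(d_x,d_y)$ consists of the $d_y\times d_x$ matrices with orthonormal columns. The Monte Carlo objective $F_m(\Delta)$ is the average of $g_\Delta$ over $m$ independent samples from $\sigma$.

Call an instance *solved* if it comes with an optimal coupling for $\mathsf{IGW}(\mu,\nu)$. All our lower bounds hold on solved instances, so the difficulty is created by slicing.

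We first show that the case $d_x=1$ is an eigenvalue problem (Proposition 3.1). Our main construction shows that, for $d_x\ge2$, the objective $F$ reproduces a rich class of quartic polynomials (Theorem 4.2). This yields exponentially many spurious local minima (Corollary 4.3). It also yields NP-hardness for a fixed two-point marginal and the near-optimality of exhaustive search (Theorem 4.5). A second construction rules out multiplicative approximation for every number of slices (Theorem 4.6 and Corollary 4.7).

### 1.2. Related Literature

IGW was introduced in [22]. The Stiefel minimization comes from the sliced quadratic GW distance of [23], whose univariate formula was disproved in [2]. Other sliced surrogates that avoid this minimization appear in [9, 20]. We know of no earlier computational lower bound for sliced IGW.

NP-hardness of unsliced GW on finite metric spaces was proved in [3, 21]. There the difficulty lies in finding the coupling, which in our instances is given. The closest result involving sorting is the NP-hardness of regression with shuffled responses [19, 10]. That problem corresponds to one prescribed slice and an unconstrained alignment. In $\underline{\mathsf{IGW}}$ the directions cannot be chosen by the reduction, and a single $\Delta$ must serve them all. Polynomial optimization over spheres and Stiefel manifolds is known to be NP-hard [16, 13]. Our task is to realize such polynomials as sliced objectives while keeping IGW explicit.

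Several ingredients are borrowed. We invert a spherical transform on harmonic polynomials, as in the theory of zonoids [8], and construct small sample spaces following [12]. We route constraints by edge coloring, as in Clos networks [5]. The parity gadget in Section 5.5 is a geometric form of that of Cai, Fürer, and Immerman [4]. Such gadgets were used for the hardness of robust graph isomorphism in [17].

## 2. Background and Preliminaries

Coordinates in $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$ are numbered from $0$, and we write $a=(a_0,a')$. For $s\in\{\pm1\}$ and $W\in\mathrm{St}(d_x-1,d_y-1)$, the block diagonal matrix $s\oplus W$ lies in $\mathrm{St}(d_x,d_y)$. Rows and columns of $W$ are numbered from $1$. We set $R_\mu=\int xx^\intercal d\mu$, $M_2(\mu)=\operatorname{Tr}R_\mu$, and $C_\pi=\int xy^\intercal d\pi$. Constants implied by $\lesssim$, $\asymp$, and $O(\cdot)$ are absolute.

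In computational statements, measures have finitely many rational atoms with rational weights, and the size of an instance is its bit length. Sampled directions and matrix decompositions are computed to polynomially many bits.

### 2.1. The Sliced Objective

Expanding the square gives
$$
\mathsf{IGW}(\mu,\nu)^2=\|R_\mu\|_{\rm F}^2+\|R_\nu\|_{\rm F}^2-2\max_\pi\|C_\pi\|_{\rm F}^2. \tag{1}
$$
Let $h(a,b)=\max_\pi|a^\intercal C_\pi b|$. Every coupling of $(a^\intercal)_\sharp\mu$ and $(b^\intercal)_\sharp\nu$ lifts to a coupling of $\mu$ and $\nu$ [7, Lemma A.1]. The maximum defining $h$ is attained by a lift of the increasing or the decreasing coupling of these projections [7, Theorem 3.1].

Let $G\sim\mathcal N(0,I_{d_y})$ and $\Lambda=\mathbb E\|G\|^4=d_y(d_y+2)$. Since $g_\Delta$ is homogeneous of degree four, applying (1) to each slice gives
$$
\Lambda F(\Delta)=\kappa(\mu)+\kappa(\nu)-2\,\mathbb E\,h(\Delta^\intercal G,G)^2,\qquad \kappa(\mu)=M_2(\mu)^2+2\|R_\mu\|_{\rm F}^2. \tag{2}
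$$

### 2.2. Basic Estimates

For measures $\mu_1,\nu_1$ on the line, put $w=\min_\pm\mathsf W_2((\pm\mathrm{id})_\sharp\mu_1,\nu_1)$. By [7, Eq. (3) and Corollary 6.3],
$$
\tfrac12\big(M_2(\mu_1)+M_2(\nu_1)\big)w^2\le\mathsf{IGW}(\mu_1,\nu_1)^2\le2\big(M_2(\mu_1)+M_2(\nu_1)\big)w^2. \tag{3}
$$
For $d_y\ge3$, a coordinate of $\theta\sim\sigma$ has density at most $\sqrt{d_y}/2$. Hence
$$
\sigma\{|\langle v,\theta\rangle|\le t\}\le t\sqrt{d_y}\qquad\text{whenever }\|v\|\ge1. \tag{4}
$$
The following routine estimate is proved in Appendix A.1.

**Lemma 2.1 (Uniform sampling).** *Let $\mu,\nu$ be supported in the unit balls and let $\epsilon\in(0,1)$. Then $F$ and $F_m$ are $8$-Lipschitz in $\|\cdot\|_{\rm F}$. There is an absolute $C$ such that, if $m\ge C\epsilon^{-2}d_xd_y\log(2d_y/\epsilon)$, then $\sup_\Delta|F_m-F|\le\epsilon$ with probability at least $0.99$.*

## 3. Closed-Form Solutions for a Univariate Marginal

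When $d_x=1$, the Stiefel minimization can be carried out exactly. See Section 5.1 for the proof.

**Proposition 3.1 (Univariate marginal).** *Let $d_x=1$ and $A=\int h(1,\theta)^2\theta\theta^\intercal d\sigma(\theta)$. Then*
$$
\underline{\mathsf{IGW}}(\mu,\nu)^2=\Lambda^{-1}\big(\kappa(\mu)+\kappa(\nu)\big)-2\lambda_{\max}(A),
$$
*and every local minimizer of $F$ is global. For measures in the unit balls, $O(\epsilon^{-2})$ slices and one eigenvalue computation give this value within $\epsilon$ with probability at least $0.99$.*

In this case slicing does remove a computational obstacle. Let $\mu$ be uniform on $\{\pm1\}$, and let $\nu$ be uniform on $\pm y_1,\dots,\pm y_n$, where the $y_i$ are the rows of an oriented incidence matrix of a graph. Then
$$
\max_\pi\|C_\pi\|_{\rm F}^2=n^{-2}\max_{s\in\{\pm1\}^n}\Big\|\sum_is_iy_i\Big\|^2,
$$
which is $4/n^2$ times the maximum cut. Thus unsliced IGW is NP-hard for $d_x=1$. This is the known hardness of $\ell_1$ principal component analysis; see [14].

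## 4. Lower Bounds for Optimization over the Stiefel Manifold

For $d_x\ge2$ the roles of the two distances can be reversed.

### 4.1. Landscape of the Sliced Objective

**Definition 4.1 (Admissible polynomials).** A function $P$ on $\mathrm{St}(d_x-1,d_y-1)$ is *admissible* if
$$
P(W)=\sum_{j=1}^LP_j(Wx_j),
$$
where the $x_j$ are rational unit vectors with nonnegative entries and the $P_j$ are even polynomials of degree at most four with rational coefficients. A function $f$ on $\mathrm{St}(d_x,d_y)$ *reproduces $P$ with tolerance $\delta$* if:

- **(R1)** $f(1\oplus W)\le P(W)+\delta$ for every $W$;
- **(R2)** for every $\Delta$ there are $s\in\{\pm1\}$ and $W$ such that $f(\Delta)\ge P(W)-\delta+\delta^{-1}\|\Delta-s\oplus W\|_{\rm op}^2$.

In particular, $|\min f-\min P|\le\delta$.

**Theorem 4.2 (Quartic landscapes).** *Let $2\le d_x\le d_y$, $d_y\ge3$, and $\delta\in(0,1)$. Let $P$ be admissible, with the coefficients of each $P_j$ bounded by $B\ge1$ in absolute value. Below, "polynomial" refers to $d_y,L,B$, and $1/\delta$.*

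*There are measures $\mu,\nu$ in the unit balls and numbers $\alpha\in\mathbb R$, $\beta>0$, with $1/\beta$ polynomially bounded, such that:*

1. *$\mu$ is uniform on $2L$ points. For $L=1$ these are $\frac12(1,\pm x_1)$.*
2. *$\nu$ has polynomially many atoms, and an explicit map from its support to that of $\mu$ solves $\mathsf{IGW}(\mu,\nu)$.*
3. *$(F-\alpha)/\beta$ reproduces $P$ with tolerance $\delta$. So does $(F_m-\alpha)/\beta$, with probability at least $0.99$, once $m$ exceeds a fixed polynomial.*

*The construction takes time polynomial in these parameters and the bit length of $P$.*

The proof is in Section 5.2. The idea is clearest for $d_x=2$ and $L=1$, where $P$ is an arbitrary even quartic on a sphere. The measure $\nu$ consists of two tight clusters placed far along the axis $e_0$, and IGW assigns one cluster to each atom of $\mu$. In the sliced problem, the means force the first column of $\Delta$ towards $\pm e_0$. The second column is then nearly orthogonal to the direction separating the clusters. Its position is decided by the few slices in which the clusters overlap, and their shape can encode $P$.

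A first consequence needs no complexity assumption. See Section 5.3.

**Corollary 4.3 (Spurious local minima).** *For $2\le d_x\le d_y$ and $d_y\ge6$, there is a solved instance of size polynomial in $d_y$ for which $F$ has at least $2^{d_xd_y/9-1}$ local minimizers that are not global. The same holds for $F_m$ with probability at least $0.99$ once $m$ exceeds a fixed polynomial in $d_y$.*

### 4.2. Optimality of Exhaustive Search

Searching a net gives the following upper bound.

**Proposition 4.4 (Exhaustive search).** *For measures in the unit balls and $\epsilon\in(0,1)$, a randomized algorithm computes $\underline{\mathsf{IGW}}(\mu,\nu)^2$ within $\epsilon$ in time $2^{O(d_xd_y\log(2d_y/\epsilon))}\mathrm{poly}(\mathrm{size})$, with success probability at least $0.99$.*

For the lower bound we use the randomized exponential time hypothesis (ETH). By the sparsification lemma [11], it implies that no bounded-error algorithm decides 3-SAT with $M$ clauses in time $2^{o(M)}$.

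**Theorem 4.5 (Complexity of sliced IGW).** *There is an absolute $C$ for which the following holds. Consider the task of computing $\underline{\mathsf{IGW}}(\mu,\nu)^2$ within $d_y^{-C}$ on solved instances in the unit balls.*

1. *The task is NP-hard, even for the fixed measure $\mu=\frac12\delta_{(1/2,1/2)}+\frac12\delta_{(1/2,-1/2)}$.*
2. *Let $\psi$ be a polynomial-time computable integer function with $2\le\psi(d)\le d$ and $\psi(d+1)\le2\psi(d)$. Under randomized ETH, no algorithm performs the task for $d_x=\psi(d_y)$ in time $2^{o(d_xd_y)}\mathrm{poly}(\mathrm{size})$.*

Both results are proved in Section 5.4. At this accuracy, the optimal exponent is therefore $d_xd_y$ up to a factor $\log d_y$, throughout the range from $d_x=2$ to $d_x=d_y$. Finding a near-optimal $\Delta$ is no easier, since $F(\Delta)$ can be estimated by sampling.

### 4.3. Inapproximability for Any Number of Slices

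The preceding results leave room for coarse approximations and for estimators with few slices. The next one addresses both. We write a binary linear code as a subgroup $\mathcal C$ of $\{\pm1\}^N$.

**Theorem 4.6 (Sliced IGW encodes decoding).** *Let $\mathcal C$ be a binary linear code, and let $t\in\{\pm1\}^N$ have Hamming distance $\rho\ge1$ from $\mathcal C$. In polynomial time one can construct $\lambda>0$ and uniform measures $\mu,\nu$ on points $x_1,\dots,x_n$ and $y_1,\dots,y_n$ of the same space, with $n=O(N^2)$, such that:*

1. *The matching $x_i\mapsto y_i$ is the unique solution of $\mathsf{IGW}(\mu,\nu)$.*
2. *$\underline{\mathsf{IGW}}(\mu,\nu)^2\asymp\lambda\rho$.*
3. *For every $m\ge1$, $\min_\Delta F_m(\Delta)\asymp\lambda\rho$ with probability at least $0.9$.*

Approximating $\rho$ within any constant factor is NP-hard [1]. A recent report extends this to the factor $N^{1/200}$ ([18, Chapter 7, Corollary 15], as stated in [6]). Only the polynomial factor below depends on that report.

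**Corollary 4.7 (Inapproximability).** *On solved instances with $n$ points, approximating $\underline{\mathsf{IGW}}$ within any constant factor is NP-hard. By [18], so is approximating it within $n^c$ for any $c<1/800$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm achieves these factors for $(\min F_m)^{1/2}$ with probability $0.9$, for any polynomially bounded, efficiently computable $m=m(n)\ge1$.*

See Section 5.5 for the proofs.

**Remark 4.8 (Relaxations).** The lower bound in Theorem 4.6 is proved slice by slice, with $\Delta^\intercal\theta$ replaced by an arbitrary vector of norm at most one. Both results therefore persist if the Stiefel manifold is replaced by its convex hull, or if each slice has its own $\Delta$.

## 5. Proofs of Main Results

### 5.1. Proof of Proposition 3.1

Here $\Delta$ is a unit vector $u$, and $h(u^\intercal\theta,\theta)=|u^\intercal\theta|\,h(1,\theta)$. By (2),
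$$
F(u)=\Lambda^{-1}(\kappa(\mu)+\kappa(\nu))-2u^\intercal Au .
$$
Every local maximizer of a quadratic form on the sphere is a top eigenvector, which gives the first two claims.

In the unit balls, $h(1,\theta)\le1$. The average $\hat A$ of $m$ samples of $h(1,\theta)^2\theta\theta^\intercal$ thus satisfies $\mathbb E\|\hat A-A\|_{\rm F}^2\le1/m$. Weyl's and Markov's inequalities finish the proof. ∎

### 5.2. Proof of Theorem 4.2

Put $D=d_y-1$ and $\chi=\mathbb E|G_0|=\sqrt{2/\pi}$. For $z\in\mathbb R^D$ and a unit vector $u\in\mathbb R^D$, let
$$
\mathsf k(z,u)=3\|z\|^4+6\|z\|^2\langle z,u\rangle^2-\langle z,u\rangle^4 .
$$
Decomposing $z$ along $u$ and $u^\perp$, and using $\mathbb E|G_0|^3=2\chi$ and $\mathbb E|G_0|^5=8\chi$, gives
$$
\mathbb E\big[|\langle G',u\rangle|\langle G',z\rangle^4\big]=\chi\,\mathsf k(z,u). \tag{5}
$$
The next lemma is proved in Appendix A.2.

**Lemma 5.1 (Positive representation).** *There is a fixed finite set $\mathcal A\subset\mathbb Q$ with the following property. In polynomial time one can compute rationals $c_1,\dots,c_L$ and $\eta>0$, with $1/\eta$ polynomially bounded, and rational probability measures $\gamma_1,\dots,\gamma_L$ on $\mathcal A^D$ with $O(D^8)$ atoms each, such that*
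$$
\int\mathsf k(z,u)\,d\gamma_j(z)=c_j-\eta P_j(u)\qquad\text{for all }u\in\mathbb S^{D-1}.
$$

**Step 1: The measures.** We first work without the normalization to unit balls. We use a small rational $\tau>0$ and a large integer $K$, both fixed in Step 5. They will satisfy $K\ge12L$ and $\tau\|z\|\le1$ on $\mathcal A^D$. Set $K_1=1$ if $L=1$ and $K_1=K$ otherwise.

Let the *label* $J$ be uniform on $\{1,\dots,L\}$. Given $J$, draw $Z\sim\gamma_J$ and put $V=(1,\tau Z)$. Let $U$ be an independent uniform sign. Define $\mu$ and $\nu$ as the laws of
$$
X=(K_1J,\;Ux_J),\qquad Y=KJe_0+UV .
$$
We have $\|V\|\le2$, and any two values of $V$ have nonnegative inner product. Put $\ell=\mathbb EJ^2\ge1$ and $T=K_1K\ell$.

The point $X$ determines $(J,U)$, and $Y$ determines $(J,U,V)$. A coupling is thus a joint law of a pair $(J,U)$ generating $X$ and a triple $(\tilde J,\tilde U,V)$ generating $Y$. Call it *label-preserving* if $J=\tilde J$ almost surely. Denote by $N_\pi=\mathbb E[Ux_JY^\intercal]$ the matrix $C_\pi$ without its top row. For a label-preserving coupling, terms containing exactly one sign have mean zero, so
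$$
\text{the top row of }C_\pi\text{ is }Te_0^\intercal,\qquad N_\pi=\mathbb E[U\tilde Ux_JV^\intercal]. \tag{6}
$$

**Step 2: The unsliced problem.** We claim that the coupling $(J,U)=(\tilde J,\tilde U)$ maximizes $\|C_\pi\|_{\rm F}$. For label-preserving $\pi$, marking an independent copy with stars,
$$
\|N_\pi\|_{\rm F}^2=\mathbb E\big[U\tilde UU^*\tilde U^*\langle x_J,x_{J^*}\rangle\langle V,V^*\rangle\big].
$$
Both inner products are nonnegative, and the law of $(J,V)$ does not depend on $\pi$. Hence $U=\tilde U$ is optimal among these couplings. This settles $L=1$.

For $L\ge2$, take any $\pi$ and put $p=\pi(J\ne\tilde J)$. Then
$$
0<\mathbb E[J\tilde J]=\ell-\tfrac12\mathbb E(J-\tilde J)^2\le\ell-\tfrac p2,\qquad \|\mathbb E[J\tilde UV]\|=\|\mathbb E[(J-\tilde J)\tilde UV]\|\le2Lp .
$$
The top row of $C_\pi$ therefore has norm at most $K^2(\ell-p/4)$, and squared norm at most $T^2-K^4p/4$.

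The restriction of $\pi$ to $\{J\ne\tilde J\}$ gives equal mass to $\{J=j\}$ and $\{\tilde J=j\}$ for each $j$. Recoupling this part within labels gives a label-preserving $\pi'$ with
$$
\|N_\pi-N_{\pi'}\|_{\rm F}\le2p(KL+2)\le4KLp .
$$
Since $\|N_{\pi'}\|_{\rm F}\le2$ and $K\ge12L$,
$$
\|C_\pi\|_{\rm F}^2-\|C_{\pi'}\|_{\rm F}^2\le-K^4p/4+32K^2L^2p\le0 .
$$
By (1), the map $Y\mapsto X$ solves $\mathsf{IGW}(\mu,\nu)$.

**Step 3: The slices.** With $(J,V)$ as in the definition of $\nu$, let
$$
r(a,b)=\mathbb E\big[|\langle a',x_J\rangle|\,|\langle b,V\rangle|\big],\qquad \bar h(a,b)=T|a_0b_0|+r(a,b).
$$
By (6), the maximum of $|a^\intercal C_\pi b|$ over label-preserving couplings is $\bar h(a,b)$. It is attained by taking $U$ to be $\tilde U$ times a suitable sign depending on $(J,V)$. Thus $h\ge\bar h$, with equality if $L=1$.

Let $L\ge2$ and $\|a\|,\|b\|\le1$. Suppose first that $|a_0|,|b_0|>4/K$. Changing signs, we may assume $a_0,b_0>0$. The projected atoms with label $j$ lie in $Ka_0j+[-1,1]$ and $Kb_0j+[-2,2]$, respectively. On each side these intervals are disjoint and increase with $j$. The increasing coupling therefore preserves labels, while the decreasing one has $\tilde J=L+1-J$. For the latter, $\mathbb E[J\tilde J]=\ell-2\operatorname{Var}J\le\ell-\frac12$, whence
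$$
|a^\intercal C_\pi b|\le K^2a_0b_0(\ell-\tfrac12)+2\le Ta_0b_0 .
$$
So $h(a,b)=\bar h(a,b)$.

If instead $\min\{|a_0|,|b_0|\}\le4/K$, then
$$
h(a,b)\le(KL|a_0|+1)(KL|b_0|+2)\lesssim KL^2 .
$$
For $(a,b)=(\Delta^\intercal\theta,\theta)$, this event has probability at most $8\sqrt{d_y}/K$ by (4). By homogeneity, the mean of $h^2-\bar h^2$ at $(\Delta^\intercal G,G)$ is $O(KL^4d_y^3)$.

For every $L$ we also have $\mathbb E\,r(\Delta^\intercal G,G)^2\le4\Lambda$. Recall that $T=K$ for $L=1$ and $T\ge K^2$ otherwise. Expanding $\bar h^2$ gives, uniformly in $\Delta$,
$$
\mathbb E\,h(\Delta^\intercal G,G)^2=T^2(1+2\Delta_{00}^2)+2T\Psi(\Delta)+2T\mathcal E(\Delta),\qquad 0\le\mathcal E\lesssim L^4d_y^3/K, \tag{7}
$$
where, with $G$ independent of $(J,V)$,
$$
\Psi(\Delta)=\mathbb E\big[|\langle G,\Delta e_0\rangle|\,|G_0|\,|\langle G,\Delta(0,x_J)\rangle|\,|\langle G,V\rangle|\big].
$$
The function $\Psi$ is $4\Lambda$-Lipschitz in operator norm on the Stiefel manifold.

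**Step 4: The quartic term.** The function $\phi(t)=\mathbb E[G_0^2|G_0+t|]$ is even, with $\phi(0)=2\chi$ and $\phi''(t)=\chi t^2e^{-t^2/2}$. Hence, for all real $t$,
$$
\phi(t)=2\chi+\chi t^4/12+O(t^6).
$$
Integrating out $G_0$ gives
$$
\Psi(s\oplus W)=\mathbb E\big[|\langle G',Wx_J\rangle|\,\phi(\tau\langle G',Z\rangle)\big].
$$
By (5) and Lemma 5.1,
$$
\Psi(s\oplus W)=\psi_0-\lambda P(W)+O(\tau^6D^3), \tag{8}
$$
where
$$
\lambda=\frac{\chi^2\eta\tau^4}{12L},\qquad \psi_0=2\chi^2+\frac{\chi^2\tau^4}{12L}\sum_jc_j .
$$

**Step 5: Choice of parameters.** Set
$$
\alpha=\Lambda^{-1}\big(\kappa(\mu)+\kappa(\nu)-6T^2-4T\psi_0\big),\qquad\beta=4T\lambda/\Lambda,\qquad f=(F-\alpha)/\beta .
$$
By (2) and (7),
$$
\lambda f(\Delta)=T(1-\Delta_{00}^2)+\psi_0-\Psi(\Delta)-\mathcal E(\Delta). \tag{9}
$$
Choose $\tau$ so that the error in (8) is at most $\lambda\delta/3$. Then choose $K$ so that
$$
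\mathcal E\le\lambda\delta/3,\qquad16\Lambda^2/T\le\lambda\delta/3,\qquad T\ge4\lambda/\delta .
$$
Both $1/\tau$ and $K$ can be taken polynomially bounded. Property (R1) follows from (8) and (9).

For (R2), let $v=\Delta e_0$, choose $s$ with $sv_0\ge0$, and put $t=\|v-se_0\|$. The planar rotation $O$ taking $v$ to $se_0$ satisfies $\|O-I\|_{\rm op}=t$. Moreover, $O\Delta=s\oplus W$ for some $W$, so $\|\Delta-s\oplus W\|_{\rm op}\le t$. Since $1-\Delta_{00}^2\ge1-|v_0|=t^2/2$,
$$
\lambda f(\Delta)\ge\frac{Tt^2}2-4\Lambda t+\lambda P(W)-\frac{2\lambda\delta}3\ge\frac{Tt^2}4+\lambda P(W)-\lambda\delta .
$$
The last step uses $Tt^2/4-4\Lambda t\ge-16\Lambda^2/T$. This proves (R2).

Finally, divide $X$ by $K_1L+1$ and $Y$ by $KL+2$. The measures now lie in the unit balls and satisfy item 1. By (1), the optimal coupling is unchanged. By (2), $f$ is unchanged once $\alpha$ is adjusted and $\beta$ is divided by $(K_1L+1)^2(KL+2)^2$.

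For $F_m$, perform the construction with tolerance $\delta/2$ and apply Lemma 2.1 with $\epsilon=\beta\delta/2$. ∎

### 5.3. Proof of Corollary 4.3

Here and in Section 5.4, put
$$
q=\lfloor D/2\rfloor,\qquad p=\min\{d_x-1,q\},\qquad\xi=1/d_y .
$$
For $d_y\ge6$, we have $q\ge d_y/3$ and $p\ge d_x/3$.

Every $q\times p$ matrix $A$ with entries in $[-\xi,\xi]$ is the upper left block of some $W\in\mathrm{St}(d_x-1,D)$. Indeed, $\|A\|_{\rm op}\le1$ and $p+q\le D$. Stacking $A$, $(I-A^\intercal A)^{1/2}$, and zeros gives $p$ orthonormal columns, which can be completed to $d_x-1$.

Apply Theorem 4.2 with $\delta=\xi^6/64$ to
$$
P(W)=\sum_{i\le q,\ a\le p}\Big[(W_{ia}^2-\xi^2)^2+\frac{\xi^4}8(W_{ia}-W_{1a})^2\Big],
$$
which is admissible with $x_a=e_a$. Let $f$ be either of the rescaled objectives, assumed to reproduce $P$. Since $\min P=0$, we have $\min f\le\delta$.

For $\Sigma\in\{\pm1\}^{q\times p}$, consider the relatively open set
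$$
\Omega_\Sigma=\{\Delta:\Sigma_{ia}\Delta_{ia}>0\text{ for }1\le i\le q,\ 1\le a\le p\}.
$$
Completing the block $\xi\Sigma$ and using (R1) gives a point of $\Omega_\Sigma$ where $f\le\xi^4/2+\delta$. Let $\Delta$ minimize $f$ over the closure of $\Omega_\Sigma$, and take $s,W$ from (R2). Then
$$
P(W)+\delta^{-1}\|\Delta-s\oplus W\|_{\rm op}^2\le\xi^4/2+2\delta\le9\xi^4/16 .
$$
On the $q\times p$ block this gives $|W_{ia}|\ge\xi/2$ and $|\Delta_{ia}-W_{ia}|\le\sqrt\delta<\xi/2$. Thus $\Delta\in\Omega_\Sigma$, so $\Delta$ is a local minimizer, and $W$ has sign pattern $\Sigma$ on the block.

If some column of $\Sigma$ is nonconstant, then $f(\Delta)\ge\xi^6/8-\delta>\min f$. There are $2^{pq}-2^p\ge2^{pq-1}$ such patterns, and the sets $\Omega_\Sigma$ are disjoint. ∎

### 5.4. Proof of Proposition 4.4 and Theorem 4.5

*Proof of Proposition 4.4.* Sample enough directions that $\sup|F_m-F|\le\epsilon/2$, using Lemma 2.1. Enumerate a grid of mesh $\epsilon/(64d_y)$ in $[-1,1]^{d_y\times d_x}$. Replace each grid matrix by a nearest point of the Stiefel manifold, obtained from its singular value decomposition. The result is an $\epsilon/32$-net in $\|\cdot\|_{\rm F}$. Evaluate $F_m$ on this net by sorting, and return the least value. The Lipschitz bound gives the stated accuracy. ∎

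*Proof of Theorem 4.5.* We reduce from not-all-equal 3-SAT. It asks for an assignment giving each clause of three literals both a true and a false literal. The standard reduction from 3-SAT doubles the number of clauses.

Take a formula with $M\le d_xd_y/180$ clauses, where $d_y\ge31$. Since $p\ge d_x/3$ and $\lfloor D/30\rfloor\ge d_y/60$, the number $M'=\lceil M/p\rceil$ satisfies $15M'\le q$.

**Layout.** Distribute the clauses among the first $p$ columns of $W$, at most $M'$ per column. Give each occurrence of a literal its own cell in the column of its clause, within the first $3M'$ rows.

For each variable, list its occurrences and *link* consecutive ones. A link has sign $s=1$ if its two literals agree and $s=-1$ otherwise. Links between different columns form a multigraph on the columns of maximum degree at most $6M'$. Greedily give it a proper edge coloring with at most $12M'$ colors, and assign a new row to each color. A link between columns $a$ and $b$ with row $r$ then has exclusive use of the cells $(r,a)$ and $(r,b)$. At most $15M'\le q$ rows are used.

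**Penalty.** Let $P(W)$ be the sum of the squares of the following expressions:

- $W_{ia}^2-\xi^2$, for each occurrence cell $(i,a)$;
- $(W_{ia}+W_{ja}+W_{ka})^2-\xi^2$, for each clause with these three cells;
- $W_{ia}-sW_{ja}$, for each link within a column;
- for each link between $(i,a)$ and $(j,b)$ with $a\ne b$ and row $r$, the three expressions
$$
E_1=W_{ra}-\tfrac45W_{ia},\qquad E_2=W_{rb}+\tfrac35sW_{jb},\qquad E_3=\tfrac35W_{ra}+\tfrac45W_{rb}.
$$

Each square is an even polynomial of degree at most four in $We_a$ or in $W(\frac35e_a+\frac45e_b)$. So $P$ is admissible, with $L$ and $B$ polynomial in $d_y$. Note that
$$
E_3-\tfrac35E_1-\tfrac45E_2=\tfrac{12}{25}(W_{ia}-sW_{jb}). \tag{10}
$$

If the formula is satisfiable, put $\pm\xi$ in each occurrence cell according to the truth value of its literal. Fill the link cells so that $E_1=E_2=0$, and put zero in unused cells of the block. By (10), every expression vanishes. The block can be completed as in Section 5.3, so $\min P=0$.

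Conversely, suppose $P(W)\le\xi^4/4$. Every expression is then at most $\xi^2/2$ in absolute value. Occurrence cells thus have $|W_{ia}|\ge\xi/\sqrt2$. Using (10), every link satisfies
$$
|W_{ia}-sW_{jb}|\le5\xi^2/2<\sqrt2\,\xi .
$$
The signs of the occurrence cells therefore define a consistent assignment. If the three signs of a clause agreed, its expression would be at least $7\xi^2/2$. So the assignment satisfies the formula.

**Conclusion.** Apply Theorem 4.2 with $\delta=\xi^4/16$. Then $\underline{\mathsf{IGW}}^2\le\alpha+\beta\delta$ for satisfiable formulas, and $\underline{\mathsf{IGW}}^2\ge\alpha+3\beta\delta$ otherwise. The instance is solved and has size polynomial in $d_y$. Also $\beta\delta>2d_y^{-C}$ for an absolute $C$.

For item 1, take $d_x=2$ and $d_y=90M$. Then $p=1$, so $L=1$, $x_1=1$, and $\mu$ is the stated measure.

For item 2, take the least $d_y\ge31$ with $\psi(d_y)d_y\ge180M$. The growth condition on $\psi$ gives $d_xd_y=O(M)$. An algorithm as in the statement would decide the formula in time $2^{o(M)}$. ∎

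### 5.5. Proof of Theorem 4.6 and Corollary 4.7

*Proof of Theorem 4.6.* Describe $\mathcal C$ by at most $N$ parity checks, and split long checks by introducing variables for partial products. This gives $k=O(N^2)$ variables and $O(N^2)$ checks
$$
\prod_{i\in S}c_i=1,\qquad1\le|S|\le3 .
$$
The solutions $c\in\{\pm1\}^k$, restricted to the first $N$ coordinates, are exactly the codewords.

**Step 1: The point clouds.** Let $d=k+2$, and denote the basis of $\mathbb R^d$ by $e_0,e_1,\dots,e_k,e_*$. Form the following blocks, in the order listed. They are the same for both clouds except in (c).

- (a) For each $1\le i\le k$, the block $\{\pm e_i\}$.
- (b) For each check $S$, the block $\{\sum_{i\in S}s_ie_i:s_i=\pm1,\ \prod_is_i=1\}$.
- (c) For each $1\le i\le N$, the block $\{\pm(e_i+be_*)\}$ for $\mu$ and $\{\pm(e_i+bt_ie_*)\}$ for $\nu$.
- (d) For each $1\le i\le N$, a copy of the block $\{be_*\}$.
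- (e) One block $\{a\sum_{i=1}^ke_i\}$.
- (f) As many copies of the block $\{0\}$ as there are points in (a)–(e).

Give the $j$-th block the label $j$ and translate it by $Kje_0$. Let $\mu,\nu$ be uniform on the resulting $n=O(N^2)$ points, indexed in the same order. The parameters are
$$
\omega=10^{-4}d^{-4},\qquad K=50/\omega,\qquad b=\omega/(4n),\qquad a=2nb^2 .
$$
Before translation, every point has norm at most $2$. Also $b\sqrt N<\omega/4$ and $4a^2k\le b^2/d$. Let $T^2$ be the average of $K^2j^2$ over the points, and set $\lambda=T^2b^2/(nd^2)$.

**Step 2: The unsliced problem.** Deleting the coordinate $e_*$ makes the clouds identical. Let $\Gamma$ be their common Gram matrix after this deletion.

Suppose a permutation changes every entry of $\Gamma$ by less than $2a$. Diagonal entries with label $j$ lie in $[K^2j^2,K^2j^2+4]$, so it preserves labels and fixes all one-point blocks. Inner products with the point in (e) show that it fixes the points in (a) and (c). Inner products with the points in (a) then show that it fixes those in (b). It is therefore the identity.

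The true Gram matrices differ from $\Gamma$ by at most $b^2$ in each entry. Their Frobenius distance is thus at most $2nb^2=a$ under the identity, and at least $2a-2b^2>a$ under any other permutation. By the expansion (1), the IGW cost is concave in the coupling. Birkhoff's theorem now gives item 1.

**Step 3: Upper bound.** Let $c$ be a solution of the checks extending a nearest codeword, and take $\Delta=\operatorname{diag}(1,c,1)$. It maps each block of types (a), (b), (d), and (f) onto its counterpart.

In direction $\theta$, a block of type (c) has squared matching cost at most $8b^2\theta_*^2$ if $c_i\ne t_i$, and zero otherwise. Block (e) costs at most $4a^2k\le b^2/d$. Both projections have second moment at most $(T|\theta_0|+2)^2$. By (3) and $\rho\ge1$,
$$
g_\Delta(\theta)\le4(T|\theta_0|+2)^2\,\frac{b^2\rho}{n}\Big(8\theta_*^2+\frac1d\Big).
$$
Since $T^2\ge d$ and $\int\theta_0^2\theta_*^2\,d\sigma\le d^{-2}$, integration gives
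$$
F(\Delta)\lesssim\lambda\rho. \tag{11}
$$

**Step 4: Lower bound.** Call $\theta$ *good* if both of the following hold:

- $|\theta_0|,|\theta_*|\ge1/(400\sqrt d)$;
- $|\langle w,\theta\rangle|\ge\omega$ for every nonzero $w\in\{0,\pm1\}^d$ with at most three nonzero entries.

There are at most $27d^3$ such $w$. By (4), $\theta$ is good with probability at least $0.99$.

Fix a good $\theta$ and any $u$ with $\|u\|\le1$. Take any matching of the numbers $\langle u,x_i\rangle$ to the numbers $\langle\theta,y_i\rangle$, and let $E$ be its sum of squared differences. We claim that
$$
E\ge\tfrac12b^2\theta_*^2\rho. \tag{12}
$$
Suppose not. In particular, every difference is less than $1$ in absolute value.

We first show that labels are preserved. Let $R$ be the number of blocks and $\bar j$ the average label of a point. Blocks have between one and four points, so $\bar j\ge R/8$. Averaging the differences gives $K\bar j|u_0-\theta_0|\le5$, and hence $Kj|u_0-\theta_0|\le40$ for all labels $j$. If label $j$ is matched to label $j'$, it follows that $K|\theta_0||j-j'|\le45$. Since $K|\theta_0|\ge50$, we get $j=j'$.

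Next, remove the shift $Kj(u_0-\theta_0)$ from each difference in blocks (a)–(e). Call the results the *residuals*, and let $E'$ be the sum of their squares. The blocks (f) have the largest labels and their differences are pure shifts. Their contribution to $E$ is therefore at least the sum of the squares of the removed shifts. Thus
$$
E'\le2E<b^2\theta_*^2\rho, \tag{13}
$$
and every residual is less than $\omega/4$ in absolute value.

In (a), let $e_i$ be matched to $c_ie_i$, which defines $c\in\{\pm1\}^k$. In (b), let $\sum_{i\in S}e_i$ be matched to $\sum_{i\in S}s_ie_i$. Combining at most four residuals gives
$$
\Big|\sum_{i\in S}(c_i-s_i)\theta_i\Big|<\omega .
$$
Goodness forces $c_i=s_i$ on $S$. So $c$ satisfies every check.

In (c), the point $e_i+be_*$ must be matched to $c_i(e_i+bt_ie_*)$. The other choice would leave a residual of size at least $2\omega-\omega/4-2b>\omega/4$. For each $i\le N$, the blocks (a), (c), and (d) therefore contain the residuals
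$$
r_1=u_i-c_i\theta_i,\qquad r_2=u_i+bu_*-c_i\theta_i-bc_it_i\theta_*,\qquad r_3=b(u_*-\theta_*).
$$
They satisfy $r_2-r_1-r_3=b\theta_*(1-c_it_i)$. Each index with $c_i\ne t_i$ thus contributes at least $\frac43b^2\theta_*^2$ to $E'$. There are at least $\rho$ such indices, which contradicts (13). This proves (12).

For good $\theta$ we have $M_2((\theta^\intercal)_\sharp\nu)\ge(T|\theta_0|-2)^2\ge T^2\theta_0^2/2$. Applying (12) with $u=\pm\Delta^\intercal\theta$ and using (3),
$$
g_\Delta(\theta)\ge\frac{T^2\theta_0^2\,b^2\theta_*^2\rho}{8n}\gtrsim\lambda\rho\qquad\text{for every }\Delta\text{ and every good }\theta. \tag{14}
$$

**Step 5: Averaging.** Item 2 follows from (11) and (14). For item 3 we use Markov's inequality twice. With probability at least $0.98$, at least half of the $m$ directions are good. With probability at least $0.95$, the matrix from Step 3 satisfies $F_m(\Delta)\le20F(\Delta)$. On both events, (11) and (14) give $\min F_m\asymp\lambda\rho$. ∎

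*Proof of Corollary 4.7.* The case $t\in\mathcal C$ is detected by linear algebra. Otherwise, by Theorem 4.6, a factor-$\gamma$ approximation of $\underline{\mathsf{IGW}}$ gives a factor-$O(\gamma^2)$ approximation of $\rho$. For $\gamma=n^c$ this factor is $O(N^{4c})$, which is $o(N^{1/200})$ when $c<1/800$. For $F_m$, item 3 gives a randomized algorithm for $\rho$ with the same factor and success probability at least $0.8$. ∎

## 6. Conclusion and Future Directions

Slicing changes the computational difficulty of IGW in both directions. With a univariate marginal, it turns an NP-hard problem into an eigenvalue computation. From $d_x=2$ on, it can turn an explicitly solvable problem into one for which exhaustive search is nearly optimal. Under the stated complexity assumptions, the critical point guarantee of [7] therefore cannot be replaced by an efficient global one. Neither reducing the number of slices nor supplying an optimal IGW coupling avoids this.

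These are worst-case results, and the constructions use polynomially separated scales. They leave room for guarantees on typical data, such as a randomly rotated noisy copy of a sample. Two quantitative questions also remain open: whether the factor $\log d_y$ between Proposition 4.4 and Theorem 4.5 can be removed, and whether a constant-factor approximation exists when $d_x$ is fixed.

## Appendix A. Proofs of Auxiliary Results

### A.1. Proof of Lemma 2.1

With $a=\Delta^\intercal\theta$, we have
$$
g_\Delta(\theta)=(a^\intercal R_\mu a)^2+(\theta^\intercal R_\nu\theta)^2-2h(a,\theta)^2\in[0,2].
$$
The first and third terms are each $4$-Lipschitz in $a$ on the unit ball, which proves the first claim.

The Stiefel manifold has an $\epsilon/32$-net in $\|\cdot\|_{\rm F}$ with at most $(1+64\sqrt{d_x}/\epsilon)^{d_xd_y}$ points. At each of them, Hoeffding's inequality gives $|F_m-F|\le\epsilon/2$ except with probability $2e^{-m\epsilon^2/8}$. A union bound and the Lipschitz estimate finish the proof. ∎

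### A.2. Proof of Lemma 5.1

**A discrete Gaussian.** The vector of the first eight moments of $\mathcal N(0,1)$ lies in the convex hull of $\{(t,\dots,t^8):t\in\mathbb Q\}$. Otherwise, a separating hyperplane would give a nonzero nonnegative polynomial with nonpositive Gaussian mean. So some law $\zeta$ on a finite set $\mathcal A\subset\mathbb Q$ has these moments.

Suppose a law $\gamma^{(i)}$ on $\mathcal A^i$ matches all standard Gaussian moments of degree at most eight. Then so does $\gamma^{(i)}\otimes\zeta$. The corresponding linear equations for nonnegative weights on $\operatorname{spt}(\gamma^{(i)})\times\mathcal A$ are therefore feasible. Linear programming finds a rational vertex solution $\gamma^{(i+1)}$ with at most $\binom{i+9}{8}$ atoms. The program involves only atoms and Gaussian moments, so bit lengths do not accumulate. Iterating from $i=0$ gives $\gamma=\gamma^{(D)}$ in polynomial time.

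**Inverting the kernel.** Let $Z\sim\mathcal N(0,I_D)$ and $\|u\|=1$. For a homogeneous harmonic polynomial $H_r$ of degree $r$, the mean value property gives
$$
\mathbb E\big[H_r(Z)e^{t\langle u,Z\rangle}\big]=e^{t^2/2}\,\mathbb E H_r(Z+tu)=e^{t^2/2}t^rH_r(u).
$$
Also, $\mathbb E[\|Z\|^2Q(Z)]=(D+r)\,\mathbb EQ(Z)$ for every homogeneous polynomial $Q$ of degree $r$. Comparing coefficients of $t$ yields $\mathbb EH_2(Z)=\mathbb EH_4(Z)=0$ and
$$
\mathbb E[H_2(Z)\mathsf k(Z,u)]=\big(12(D+4)-12\big)H_2(u),\qquad\mathbb E[H_4(Z)\mathsf k(Z,u)]=-24H_4(u). \tag{15}
$$

Multiply the terms of $P_j$ by powers of $\|z\|^2$ to obtain a quartic form $Q$ that agrees with $P_j$ on the sphere. Its harmonic decomposition is $Q=H_4+\|z\|^2H_2+c\|z\|^4$, where, with $\nabla^2$ the Laplacian,
$$
c=\frac{\nabla^2\nabla^2Q}{8D(D+2)},\qquad H_2=\frac{\nabla^2Q-4(D+2)c\|z\|^2}{2D+8}.
$$
All coefficients are rational and polynomially bounded. Put
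$$
w_j=\frac{H_4}{24}-\frac{H_2}{12(D+3)} .
$$
Then $\mathbb Ew_j(Z)=0$, and (15) gives $\mathbb E[w_j(Z)\mathsf k(Z,u)]=c-P_j(u)$.

Choose an inverse-polynomial rational $\eta$ with $\eta|w_j|\le1$ on $\mathcal A^D$ for all $j$, and set $\gamma_j=(1+\eta w_j)\gamma$. All integrands involved have degree at most eight, so $\gamma_j$ is a probability measure and
$$
\int\mathsf k(z,u)\,d\gamma_j(z)=\mathbb E\,\mathsf k(Z,u)+\eta c-\eta P_j(u).
$$
The term $\mathbb E\,\mathsf k(Z,u)=3(D+2)^2-3$ does not depend on $u$, which proves the lemma. ∎
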